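\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\begin{document}

\title{The Cost of Independently Chosen Weights in Decentralized Multi-Objective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Cost of Independently Chosen Weights}
\institute{}
\maketitle

\begin{abstract}
In the decentralized algorithm of Blondin and Hale, $m$ agents minimize a prioritized sum of convex functions. The priorities enter only through the averaging weights, which each agent computes from its priority vector and its list of neighbors. This paper determines, up to absolute constants, how far the algorithm can be improved by changing that rule and the shared step sizes. The objectives are $1$-Lipschitz, the common initial point is within distance one of a solution, step sizes are fixed in advance, and the graph is the worst connected one. For $m\ge12$, $\epsilon\le1/32$, and every priority vector $w$ with no entry above $1/2$, the optimal number of iterations to reach accuracy $\epsilon$ is shown to be of order $mH_\epsilon(w)/\epsilon^2$. Here $H_\epsilon(w)$ is the smallest value that $\sum_i1/w_i$ can take after a total of $\epsilon$ is added to the priorities. The worst case over priorities is of order $m^3/\epsilon^3$. The lower bound covers rules that use agents' identities, are not reversible, or are deliberately biased, and it needs only linear objectives in at most two variables. Constant weights designed with knowledge of the graph save a factor of order $m$ for every such $w$. The order of complexity of the original rule is also found. That rule is optimal for equal priorities and arbitrarily far from optimal for very unequal ones. These bounds concern agents whose initial priorities agree. For the original and the optimal rule, with a suitable consensus gain, initial disagreement adds $O(m^3\log m)$ iterations.
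\end{abstract}

\section{Introduction}

Many distributed optimization algorithms alternate between averaging with neighbors and taking a projected gradient step \cite{NO,NOP}. With doubly stochastic weights, they minimize the plain sum of the agents' objectives. Blondin and Hale \cite{BH0,BH} use the weights to select other points of the Pareto front. Given priorities $w$, an agent assigns the weight $w_j$ to each neighbor $j$ and keeps the remainder. The resulting matrix has stationary vector $w$ on every connected graph, so the team minimizes $\sum_iw_if_i$. In contrast with Metropolis weights, an agent needs no information about the neighborhoods of its neighbors.

The consensus estimate in \cite[Lemma 4.3 and Theorem 4.1]{BH} has a time constant of at least $\eta^{-(m-1)}$, where $\eta$ is the smallest initial priority. Its authors therefore advise against small priorities. It is natural to ask how much of this slowness comes from the analysis, how much from the particular rule, and how much from the idea of encoding priorities in independently chosen weights.

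Earlier lower bounds do not separate these causes, because they start from a given weight matrix. Duchi, Agarwal and Wainwright \cite{DAW} show that distributed dual averaging needs a time of the order of the inverse spectral gap to reach constant accuracy. Lower bounds for distributed gradient methods with polynomially decaying steps appear in \cite{JXM,Ols}. Colla and Hendrickx \cite{CH1,CH2} compute worst cases numerically and tune the weights on given graphs. For larger classes of algorithms, lower bounds on selected networks are proved in \cite{Sca} and, for row-stochastic matrices, in \cite{Lia}. In the nonsmooth bound of \cite{Sca}, the network does not affect the term of order $\epsilon^{-2}$. Liu et al.\ \cite{Liu} compare, for gradient tracking, placing priorities in the matrix with placing them in the objectives.

The closest work on the choice of weights concerns random walks. Knowledge of neighbors' degrees lowers worst-case hitting times from the cubic order of the simple random walk to quadratic order \cite{IKY,NOSY,DF}. Olesker-Taylor and Zanetti \cite{OZ} show that a designer who knows the graph, and accepts an error $\epsilon$ in the stationary vector, can obtain relaxation time $O(\mathrm{diam}(G)^2/\epsilon)$. The upper bounds below borrow their ideas of trading bias for speed and of weighting a spanning tree by subtree masses. To our knowledge, no lower bound was available that covers all independent rules for a prescribed priority vector.

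This paper gives such a bound and matches it. Under the assumptions of Section \ref{sec:model}, the contributions are as follows.
\begin{itemize}
\item The best independent rule with shared step sizes needs $\Theta(mH_\epsilon(w)/\epsilon^2)$ iterations, which is $\Theta(m^3/\epsilon^3)$ for the worst priorities. The best constant weights designed for the graph need $\Theta(H_\epsilon(w)/\epsilon^2)$.
\item The rule of \cite{BH}, with its best shared step sizes, needs $\Theta(B(w)/\epsilon^2)$ iterations, where $B(w)=\sum_i1/(w_iw_{i+1})$ with the priorities sorted.
\item If agents may use different step sizes, the dependence on $w$ disappears. The complexity is $\Theta(m^3/\epsilon^2)$ for independent rules and $\Theta(m^2/\epsilon^2)$ for constant weights designed for the graph.
\end{itemize}
The lower bounds rest on two constructions. The first is a linear problem on a thin triangle, on which any step sizes need a number of iterations of order at least the resistance of the network \emph{times} $\epsilon^{-2}$. The second is a randomly labeled family of graphs, on which every independent rule either distorts the priorities or creates a large resistance.

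Section \ref{sec:graph} collects facts about graphs and weights, and Section \ref{sec:model} defines the model. Section \ref{sec:main} proves the bounds. Section \ref{sec:ex} evaluates them in three scenarios, and Section \ref{sec:con} discusses their limits.

\section{Graphs and weight matrices}
\label{sec:graph}

All graphs $G$ are undirected and connected, with vertex set $[m]=\{1,\ldots,m\}$. The set of neighbors of agent $i$ is $N_i$. A \emph{weight matrix} on $G$ is a row-stochastic matrix $A=(a_{ij})$ with $a_{ij}=0$ for $j\notin N_i\cup\{i\}$. It is \emph{positive} if $a_{ij}>0$ for all $i$ and all $j\in N_i$. A \emph{stationary vector} is a probability vector $\pi$ with $\pi^\top A=\pi^\top$. For a positive weight matrix it is unique and has positive entries. We write $\pi(U)=\sum_{i\in U}\pi_i$ and $\dtv(\pi,w)=\sum_i(\pi_i-w_i)_+=\frac12\|\pi-w\|_1$.

If $\pi_ia_{ij}=\pi_ja_{ji}$, this common value is the \emph{conductance} $C(i,j)$. The matrix is \emph{reversible} if the equality holds on all edges. The \emph{resistance} of a path is the sum of $1/C(i,j)$ over its edges. A \emph{bridge} is an edge whose removal disconnects $G$. Bridges have conductances even when the matrix is not reversible.

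\begin{lemma}\label{lem:bridge}
Let $A$ be a positive weight matrix with stationary vector $\pi$.

(a) If $\{i,j\}$ is a bridge, then $\pi_ia_{ij}=\pi_ja_{ji}$.

(b) Suppose that $U$ induces a connected subgraph and that every edge leaving $U$ is a bridge. Then the rows of $A$ indexed by $U$ determine the restriction of $\pi$ to $U$ up to a scalar factor.
\end{lemma}
\begin{proof}
Given in the Appendix.
\end{proof}

We use four standard facts \cite{AF,LP}. Let $A$ be irreducible, aperiodic and reversible, and let $h(i,j)$ be the expected time for its Markov chain to reach $j$ from $i$, with $h(j,j)=0$.
\begin{itemize}
\item[(F1)] $h(i,j)$ is at most the resistance of any path from $i$ to $j$.
\item[(F2)] $\sum_{t\ge0}([A^t]_{jj}/\pi_j-1)=\sum_i\pi_ih(i,j)$.
\item[(F3)] If the edges of positive weight form a tree containing $\{i,j\}$, and $D$ is the side of this edge that contains $i$, then $h(i,j)=\pi(D)/C(i,j)$.
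\item[(F4)] The distance $\dtv([A^t]_{i\cdot},\pi)$ is nonincreasing in $t$. If it is at most $1/4$ for all $i$ at time $t_0$, then it is at most $2^{-l}$ at time $lt_0$.
\end{itemize}

\section{Multi-agent optimization model}
\label{sec:model}

\subsection{Problem Formulation}

A \emph{priority vector} is a probability vector $w\in\mathbb R^m$ with positive entries. The agents minimize
\[
f(x)=\sum_{i=1}^mw_if_i(x)\qquad\text{over }x\in X\subset\mathbb R^n,
\]
where only agent $i$ knows $f_i$. The dimension $n$ is arbitrary.

\begin{assumption}\label{as:f}
The set $X$ is compact and convex. Each $f_i$ is convex and continuously differentiable, with $\|\nabla f_i\|\le1$ on $X$. All agents start at the same point $x_0\in X$, and $\|x_0-x^*\|\le1$ for some minimizer $x^*$ of $f$ on $X$. \hfill$\triangle$
\end{assumption}

This is the normalization used in \cite{CH1}. It bounds the initial distance to a solution and places no bound on the diameter of $X$. A gradient bound $L$ and an initial distance $D$ are handled by replacing the accuracy $\epsilon$ with $\epsilon/(LD)$.

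\begin{assumption}\label{as:w}
We have $m\ge12$ and $0<\epsilon\le1/32$. No priority exceeds $1/2$, and the agents are numbered so that $w_1\le\cdots\le w_m$. \hfill$\triangle$
\end{assumption}

The condition $w_m\le1/2$ is used only for lower bounds. The results are expressed through
\[
H_\epsilon(w)=\min\Big\{\sum_{i=1}^m\frac1{w_i+e_i}:\ e\ge0,\ \sum_ie_i\le\epsilon\Big\},
\qquad
B(w)=\sum_{i=1}^{m-1}\frac1{w_iw_{i+1}}.
\]

\subsection{Update Laws}

\begin{definition}
An \emph{independent rule} $\rho$ assigns to each agent $i$, neighbor set $N$ and priority vector $w$ a probability vector $\rho_i(\cdot\mid N,w)$ supported on $N\cup\{i\}$.
\end{definition}

The rule may depend on $m$ and $\epsilon$, and no symmetry or continuity is required. It has no access to the iteration number or to the decision variables. With a consensus gain $c$ and step sizes $\alpha^i_k\ge0$, the agents run
\begin{align}
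w^i(k+1)&=w^i(k)+c\sum_{j\in N_i}\big(w^j(k)-w^i(k)\big),\label{eq:w}\\
a_{ij}(k)&=\rho_i\big(j\mid N_i,w^i(k)\big),\label{eq:a}\\
v^i(k)&=\sum_ja_{ij}(k)x^j(k),\label{eq:v}\\
x^i(k+1)&=P_X\big[v^i(k)-\alpha^i_k\nabla f_i(x^i(k))\big].\label{eq:x}
\end{align}
The target $w$ is the average of the initial priority vectors $w^i(0)$. The step sizes are \emph{shared} if $\alpha^i_k=\alpha_k$ for all $i$. All proofs below also apply if the gradient is evaluated at $v^i(k)$.

We specify weights by their values on edges, and each agent keeps the remainder. The algorithm of \cite{BH} has shared step sizes and the rule
\begin{equation}\label{eq:BH}
\rho_i(j\mid N,w)=w_j,\qquad j\in N.
\end{equation}
The following rule will turn out to be optimal. Put $\delta=\epsilon/32$, let $\tau$ solve $\sum_i(\tau-w_i)_+=\delta$, and set
\begin{equation}\label{eq:opt}
\tilde w_i=\max\{w_i,\tau\},\qquad
\rho_i(j\mid N,w)=\frac1{2m}\min\Big\{1,\frac{\tilde w_j}{\tilde w_i}\Big\},\quad j\in N.
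\end{equation}
This is a Metropolis--Hastings rule \cite{Has} with a uniform proposal, applied after the smallest priorities have been raised.

Until Theorem \ref{thm:trans}, we take $w^i(0)=w$ for all $i$. A rule then produces a constant matrix $A_{\rho,G}$. Lower bounds for this case are also lower bounds for the worst initial priorities with average $w$.

For a constant weight matrix $A$, let $K(A)$ be the least $K$ with the following property. There are shared step sizes and a probability vector $(\omega_0,\ldots,\omega_K)$ such that, for every problem satisfying Assumption \ref{as:f}, the iterates \eqref{eq:v}--\eqref{eq:x} give
\begin{equation}\label{eq:goal}
f(\hat x^i)-f(x^*)\le\epsilon\quad\text{for all }i,\qquad\text{where }\hat x^i=\sum_{k=0}^K\omega_kx^i(k).
\end{equation}
If there is no such $K$, then $K(A)=\infty$. The step sizes and $\omega$ may depend on $A$, $w$ and $\epsilon$. Both last iterates and running averages are covered. Define $K^+(A)\le K(A)$ in the same way, with step sizes that may differ between agents. Finally, let
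\[
K_{\rm ind}=\min_\rho\max_GK(A_{\rho,G}),\qquad
K_{\rm graph}=\max_G\min_{A\text{ on }G}K(A).
\]
Define $K^+_{\rm ind}$ and $K^+_{\rm graph}$ likewise, and let $K_{\rm BH}=\max_GK(A_{\rho,G})$ for the rule \eqref{eq:BH}. The symbol $\asymp$ means equality up to absolute positive factors.

\section{Complexity of the update laws}
\label{sec:main}

Assumptions \ref{as:f} and \ref{as:w} hold throughout this section. Put $q=\lfloor m/12\rfloor\ge m/24$. The agents in $[3q]$ have total priority at most $1/4$. Let $S$ be the shortest final segment of $[m]$ with $w(S)\ge1/4$. Since $w_m\le1/2$, we have $w(S)\le1/2$. Hence $S$ is disjoint from $[3q]$, and the set $T=[m]\setminus([3q]\cup S)$ satisfies $w(T)\ge1/4$.

There are two ways in which a matrix can be unsuitable.

\begin{definition}
A weight matrix $A$ is \emph{biased} if it has a stationary vector $\pi$ with $\dtv(\pi,w)\ge2\epsilon$. It \emph{has barrier} $R>0$ if there are a stationary vector $\pi$ and a vector $\varphi\in[0,1]^m$, equal to $0$ on $S$ and to $1$ on $T$, such that
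\begin{equation}\label{eq:bar}
\sum_i\pi_i\varphi_i\big([Au]_i-u_i\big)\le\frac1R\qquad\text{for all }u\in[0,1]^m.
\end{equation}
\end{definition}

The first three lemmas serve the lower bounds.

\begin{lemma}\label{lem:bias}
If $A$ is biased, then $K(A)=\infty$.
\end{lemma}

\begin{lemma}\label{lem:bar}
Let $A$ be positive. Suppose that $G$ consists of two disjoint connected subgraphs, containing $S$ and $T$ respectively, joined by a single path of resistance $R$. Then $A$ has barrier $R$.
\end{lemma}

\begin{lemma}\label{lem:H}
If $p$ is a positive probability vector with $\dtv(p,w)\le2\epsilon$, then $\sum_{j=1}^q1/p_j\ge H_\epsilon(w)/1152$.
\end{lemma}

The next two lemmas serve the upper bounds. In both, $A$ is irreducible and reversible, with stationary vector $\pi$ and nonnegative eigenvalues. For a probability vector $p$, put
\[
\Gamma(A,p)=1+\max_i\sum_{t\ge0}\sum_jp_j\Big|\frac{[A^t]_{ij}}{\pi_j}-1\Big|.
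\]
Lemma \ref{lem:conv} follows the usual analysis of distributed gradient methods \cite{NOP,NOR}, and Lemma \ref{lem:Gamma} uses standard comparisons of mixing and hitting times \cite{AF,LP}.

\begin{lemma}\label{lem:conv}
Let $\|p-w\|_1\le\epsilon/16$ and $\Gamma\ge\Gamma(A,p)$. Set
\[
\alpha=\frac{\epsilon}{56\Gamma},\qquad\alpha^i_k=\alpha\frac{p_i}{\pi_i},\qquad K=\Big\lceil\frac{224\,\Gamma}{\epsilon^2}\Big\rceil.
\]
Then \eqref{eq:goal} holds for $\hat x^i=\frac1K\sum_{k<K}x^i(k)$. If $p=\pi$, it also holds when iteration $k$ uses a row-stochastic matrix $A(k)$ with $\|A(k)-A\|_\infty\le1/(4K^2)$, where $\|\cdot\|_\infty$ is the largest absolute row sum.
\end{lemma}

\begin{lemma}\label{lem:Gamma}
(a) If any two agents are joined by a path of resistance at most $R$, then $\Gamma(A,p)\le1+R$ for every $p$.

(b) If $h\ge1$ and some agent $o$ satisfies $h(i,o)\le h$ for all $i$, then $\Gamma(A,\pi)\le73h$.
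\end{lemma}

Lemmas \ref{lem:bias}--\ref{lem:Gamma} are proved in the Appendix. The first theorem converts a barrier into a number of iterations. Its geometry is the classical slow case of alternating projections, namely two lines meeting at a small angle \cite{KW}. Here each alternation has to cross the barrier.

\begin{theorem}\label{thm:wedge}
If $A$ has barrier $R$, then $K^+(A)>R/(1024\,\epsilon^2)$. One problem with linear objectives in $\mathbb R^2$ witnesses this bound for all step sizes.
\end{theorem}

\begin{proof}
Let $\theta=16\epsilon\le1/2$. Write $x=(z,u)$ and $M(x)=z+\theta u$. Take
\[
X=\{(z,u):0\le u\le\theta z,\ z+\theta u\le1\},\qquad x_0=(1,0),
\]
and let $f_i=(\theta z-u)/2$ for $i\in S$, $f_i=u/2$ for $i\in T$, and $f_i=0$ otherwise. These functions are nonnegative on $X$. Since $w(S),w(T)\ge1/4$, we have $f\ge\theta z/8$ on $X$. The origin is a minimizer with value $0$, and Assumption \ref{as:f} holds.

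An agent in $S$ moves from $v^i(k)\in X$ in the direction $(-\theta,1)$, along which $M$ is constant. It stays in $X$ until it meets the side $u=\theta z$, and it meets that side at a right angle. A longer step is therefore projected back to the meeting point. Thus the step and the projection leave $M$ unchanged.

Likewise, an agent in $T$ moves in the direction $(0,-1)$, at most as far as the side $u=0$. It lowers $u$ by some $\ell_i(k)\ge0$ and lowers $M$ by $\theta\ell_i(k)$. The remaining agents only average.

Let $\pi$ and $\varphi$ satisfy \eqref{eq:bar}, and define
\[
\ell(k)=\sum_{i\in T}\pi_i\ell_i(k),\quad
\bar M(k)=\sum_i\pi_iM(x^i(k)),\quad
\Phi(k)=\sum_i\pi_i\varphi_iu^i(k).
\]
Stationarity gives $\bar M(k+1)=\bar M(k)-\theta\ell(k)$. Since $\varphi=0$ on $S$, $\varphi=1$ on $T$, and $0\le u^i(k)\le\theta$, inequality \eqref{eq:bar} gives
\[
\Phi(k+1)=\sum_i\pi_i\varphi_i[Au(k)]_i-\ell(k)\le\Phi(k)+\frac\theta R-\ell(k).
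\]
We have $\Phi(0)=0$ and $\Phi(k)\ge0$. Hence $\sum_{t<k}\ell(t)\le k\theta/R$, and
\[
\bar M(k)\ge1-k\theta^2/R.
\]
Suppose that $K\le R/(4\theta^2)=R/(1024\epsilon^2)$. Then $\sum_i\pi_iM(\hat x^i)\ge3/4$, so some output $\hat x^i=(z,u)$ has $M(\hat x^i)\ge3/4$. At this point $z\ge M(\hat x^i)/(1+\theta^2)\ge3/5$. Therefore $f(\hat x^i)\ge3\theta/40>\epsilon$. \qed
\end{proof}

It remains to produce barriers. An agent of low priority that has many neighbors can give only a small conductance to a typical one. The proof of part (a) below transfers this restriction to a path, where that agent has just two neighbors. The transfer is possible because its neighbor cannot tell the two situations apart.

\begin{theorem}\label{thm:graphs}
(a) For every independent rule $\rho$, there is a graph $G$ such that $A_{\rho,G}$ is biased or has barrier $2^{-18}mH_\epsilon(w)$.

(b) For every independent rule $\rho$, there is a graph $G$ such that $A_{\rho,G}$ has barrier $q^3$.

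(c) There is a path graph on which every weight matrix has barrier $q^2$, every matrix that is not biased has barrier $H_\epsilon(w)/1152$, and the matrix of \eqref{eq:BH} has barrier $B(w)/12$.
\end{theorem}

\begin{proof}
\emph{Reduction to positive weights.} Mix each row with the uniform vector on $N_i\cup\{i\}$, in a proportion that tends to zero. This turns independent rules into independent rules. By compactness of the sets of vectors $\pi$ and $\varphi$, the biased matrices form a closed set, and so do the matrices that have a given barrier. There are finitely many graphs. Along a subsequence, the graph and the alternative that holds are therefore fixed, and the conclusion passes to the limit. We may thus assume that all matrices are positive.

We omit $w$ from the notation for $\rho$. For distinct agents, let
\[
r(j,i,l)=\log\frac{\rho_i(l\mid\{j,l\})}{\rho_i(j\mid\{j,l\})}=-r(l,i,j).
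\]
If $N_i=\{j,l\}$ and both edges at $i$ are bridges, then
\begin{equation}\label{eq:ratio}
\log C(i,l)=\log C(j,i)+r(j,i,l).
\end{equation}
When $S$ or $T$ appears in the description of a path, its agents are listed in increasing order.

\smallskip
\emph{Proof of (a).} Assume that no $A_{\rho,G}$ is biased. Then $\pi(S)\ge1/4-2\epsilon\ge1/8$ on every graph.

Suppose that a graph contains the path $S,s,t$, and that the agents of $S\cup\{s\}$ have no other edges. Lemma \ref{lem:bridge}(b), applied to $S\cup\{s\}$, gives
\begin{equation}\label{eq:anchor}
C(s,t)=\pi(S)\,\kappa(s,t),
\end{equation}
where $\kappa(s,t)>0$ does not depend on the rest of the graph. For $j\in[q]$, put
\[
\gamma_j=\E\big[\log\kappa(s,t)+r(s,t,j)\big],
\]
where $(s,t)$ is a uniform ordered pair of distinct agents from $\{q+1,\ldots,3q\}$. Let $\sigma=(s_1,t_1,\ldots,s_q,t_q)$ be a uniform ordering of this set.

\emph{Step 1: a family of dense graphs.} Let $Y=\{s_2,\ldots,s_q\}\cup T$. For $j\in[q]$, the graph $G_{\sigma,j}$ consists of
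\begin{itemize}
\item all edges between $[q]$ and $Y$;
\item the edges $\{l,t_l\}$ for $l\in[q]$;
\item the path $S,s_1,t_j$.
\end{itemize}
It is connected. Denote its stationary vector by $\pi^{\sigma,j}$ and its conductances by $C^{\sigma,j}$. The neighbors of $t_j$ are $s_1$ and $j$, and $(s_1,t_j)$ is a uniform pair. Thus \eqref{eq:ratio} and \eqref{eq:anchor} give
\begin{equation}\label{eq:low}
\E\log C^{\sigma,j}(t_j,j)\ge\gamma_j-\log8.
\end{equation}

The set $U=[q]\cup Y$ induces a connected subgraph, and the edges leaving it are the bridges $\{l,t_l\}$. For fixed $\sigma$, the neighbor sets of the agents in $U$ do not depend on $j$. By Lemma \ref{lem:bridge}(b), the vectors $\pi^{\sigma,1},\ldots,\pi^{\sigma,q}$ are proportional on $U$. Let $p^\sigma$ be one of them with the largest mass on $U$. Then
\[
\pi^{\sigma,j}_j\le p^\sigma_j\qquad\text{for all }j\in[q].
\]
Set $p=\E p^\sigma$. By convexity, $\dtv(p,w)\le2\epsilon$.

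Given the neighbor set $Y\cup\{t_j\}$ of agent $j$, the agent $t_j$ is uniform among the $q$ elements of this set that lie outside $T$. Hence $\E\rho_j(t_j\mid Y\cup\{t_j\})\le1/q$. We also have
\[
C^{\sigma,j}(t_j,j)\le p^\sigma_j\,\rho_j(t_j\mid Y\cup\{t_j\}).
\]
Take logarithms and apply Jensen's inequality to each factor. With \eqref{eq:low}, this yields
\begin{equation}\label{eq:gamma}
\gamma_j\le\log(8p_j/q)\qquad\text{for all }j\in[q].
\end{equation}

\emph{Step 2: a path.} Now let the graph be the path
\[
S,\ s_1,t_1,1,\ s_2,t_2,2,\ \ldots,\ s_q,t_q,q,\ T.
\]
By \eqref{eq:ratio}, for $j<q$,
\[
\log\frac{C(s_{j+1},t_{j+1})}{C(s_j,t_j)}
=r(s_j,t_j,j)+r(t_j,j,s_{j+1})+r(j,s_{j+1},t_{j+1}).
\]
Reversing the tuple $(s_j,t_j,s_{j+1},t_{j+1})$ preserves its distribution and changes the sign of the right-hand side. Its expectation is therefore zero. It follows that $\E\log C(s_j,t_j)=\E\log C(s_1,t_1)$ for all $j$. Using \eqref{eq:anchor} with $\pi(S)\le1$, and then \eqref{eq:ratio} at $t_j$, we obtain $\E\log C(t_j,j)\le\gamma_j$.

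Jensen's inequality, \eqref{eq:gamma} and Lemma \ref{lem:H} now give
\[
\E\sum_{j=1}^q\frac1{C(t_j,j)}\ge\sum_{j=1}^qe^{-\gamma_j}
\ge\frac q8\sum_{j=1}^q\frac1{p_j}
\ge\frac{mH_\epsilon(w)}{192\cdot1152}\ge2^{-18}mH_\epsilon(w).
\]
For some $\sigma$, the resistance between $S$ and $T$ is at least this large. Lemma \ref{lem:bar} completes the proof of (a).

\smallskip
\emph{Proof of (b).} Let $\sigma=(s_1,\ldots,s_q,t_1,\ldots,t_q,b_1,\ldots,b_q)$ be a uniform ordering of $[3q]$, and let $J\in[q]$ be uniform and independent of $\sigma$. Take the complete graph on $U=\{b_1,\ldots,b_q\}\cup T$, the edges $\{b_l,t_l\}$ for $l\in[q]$, and the path $S,s_1,\ldots,s_q,t_J$.

By Lemma \ref{lem:bridge}(b), the normalized restriction $\mu$ of $\pi$ to $U$ depends on $\sigma$ alone. Hence $\E\pi_{b_J}\le\E\mu_{b_J}\le1/q$. Given $b_J$ and its neighbor set, $t_J$ is uniform among its $q$ neighbors outside $T$. Hence $\E a_{b_Jt_J}\le1/q$. Jensen's inequality gives $\E\log C(t_J,b_J)\le-2\log q$.

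For three consecutive agents of the path $s_1,\ldots,s_q,t_J,b_J$, the expectation of $r$ is zero by reversal. Thus each of the $q+1$ edges of this path satisfies $\E\log C\le-2\log q$, and so $\E[1/C]\ge q^2$. The resistance is at least $q^3$ for some outcome, and Lemma \ref{lem:bar} applies.

\smallskip
\emph{Proof of (c).} Take the path $S,1,2,\ldots,3q,T$. Since $C(j,j+1)\le\pi_j$, the resistance between $S$ and $T$ is at least $\sum_{j\le q}1/\pi_j$. This is at least $q^2$ by the Cauchy--Schwarz inequality. If the matrix is not biased, it is at least $H_\epsilon(w)/1152$ by Lemma \ref{lem:H}.

For \eqref{eq:BH}, we have $\pi=w$ and $C(j,j+1)=w_jw_{j+1}$. The resistance includes the $3q-1\ge m/12$ largest terms of $B(w)$, so it is at least $B(w)/12$. Lemma \ref{lem:bar} gives all three barriers. \qed
\end{proof}

Each of these barriers gives the correct order of complexity.

\begin{theorem}\label{thm:main}
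Under Assumptions \ref{as:f} and \ref{as:w}, the complexities with shared step sizes satisfy
\[
K_{\rm ind}\asymp\frac{mH_\epsilon(w)}{\epsilon^2},\qquad
K_{\rm graph}\asymp\frac{H_\epsilon(w)}{\epsilon^2},\qquad
K_{\rm BH}\asymp\frac{B(w)}{\epsilon^2}.
\]
The rule \eqref{eq:opt} attains the first order, with a constant step size that does not depend on the graph. Over the priority vectors allowed by Assumption \ref{as:w},
\[
\sup_wK_{\rm ind}\asymp\frac{m^3}{\epsilon^3},\qquad
\sup_wK_{\rm graph}\asymp\frac{m^2}{\epsilon^3},\qquad
\sup_wK_{\rm BH}=\infty.
\]
With individual step sizes, $K^+_{\rm ind}\asymp m^3/\epsilon^2$ and $K^+_{\rm graph}\asymp m^2/\epsilon^2$.
\end{theorem}

\begin{proof}
For fixed $w$, all five lower bounds follow from Theorem \ref{thm:graphs}, Theorem \ref{thm:wedge} and Lemma \ref{lem:bias}.

For the upper bounds we apply Lemma \ref{lem:conv}. Taking $p=\pi$ gives shared step sizes. Every matrix below, except that of \eqref{eq:BH}, is reversible with diagonal entries at least $1/2$, and so has nonnegative eigenvalues.

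\emph{Independent rules.} The vector $\tilde w-w$ satisfies the Karush--Kuhn--Tucker conditions of the convex program defining $H_\delta(w)$, with multiplier $\tau^{-2}$ for the budget constraint. Thus $\sum_i1/\tilde w_i=H_\delta(w)$. Scaling a feasible $e$ by $1/32$ shows that $H_\delta(w)\le32H_\epsilon(w)$. The probability vector $\pi=\tilde w/(1+\delta)$ therefore satisfies
\begin{equation}\label{eq:pi}
\|\pi-w\|_1\le2\delta=\frac\epsilon{16},\qquad\sum_i\frac1{\pi_i}\le64H_\epsilon(w).
\end{equation}
The matrix of \eqref{eq:opt} is reversible with respect to $\pi$, with $C(i,j)=\min\{\pi_i,\pi_j\}/(2m)$. Every path has resistance at most $4m\sum_i1/\pi_i$. Lemma \ref{lem:Gamma}(a) gives $\Gamma(A,\pi)\le1+256mH_\epsilon(w)$.

\emph{Weights designed for the graph.} Keep the same $\pi$ and choose a spanning tree with root $o$. For $i\ne o$, let $i'$ be its parent and $D_i$ its subtree. Use only the edges of the tree, with conductances
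\[
C(i,i')=\tfrac14\min\{\pi_i,\ \pi_{i'}\pi(D_i)\}.
\]
The conductances at an agent $j$ sum to at most $\pi_j/2$, so $a_{ij}=C(i,j)/\pi_i$ defines a weight matrix. By (F3), $h(i,i')\le4/\pi_i+4/\pi_{i'}$. Hence $h(i,o)\le8\sum_j1/\pi_j$. Lemma \ref{lem:Gamma}(b) and \eqref{eq:pi} give $\Gamma(A,\pi)=O(H_\epsilon(w))$.

\emph{The rule \eqref{eq:BH}.} Here $\pi=w$. The eigenvalues are nonnegative because, for every $g\in\mathbb R^m$,
\[
\sum_iw_ig_i[(I-A)g]_i\le\sum_{i<j}w_iw_j(g_i-g_j)^2\le\sum_iw_ig_i^2.
\]
The edges of a path split into two matchings. By rearrangement, the sum of $1/(w_iw_j)$ over a matching is at most $1/(w_1w_2)+1/(w_3w_4)+\cdots\le B(w)$. Thus $\Gamma(A,w)\le1+2B(w)$.

\emph{Individual step sizes.} Take $p=w$ and a symmetric matrix, so that $\pi$ is uniform. The independent rule $a_{ij}=1/(2m)$ gives every path a resistance of at most $2m^3$. The lazy Metropolis weights $a_{ij}=1/(2\max\{|N_i|,|N_j|\})$ give every shortest path a resistance of at most $12m^2$. Indeed, an agent is adjacent to at most three vertices of a shortest path, so the degrees along it sum to at most $3m$; compare \cite{IKY,NOSY}. Lemma \ref{lem:Gamma}(a) gives both bounds.

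\emph{Worst priorities.} The choice $e_i=\epsilon/m$ gives $H_\epsilon(w)\le m^2/\epsilon$. If $m-2$ priorities equal $\epsilon/m$ and the other two are equal, the Cauchy--Schwarz inequality gives $H_\epsilon(w)\ge(m-2)^2/(2\epsilon)$. Finally, $B(w)\ge1/w_1$ is unbounded. \qed
\end{proof}

In particular, $K_{\rm ind}\asymp mK_{\rm graph}$ for every admissible $w$. The next theorem returns to agents who initially disagree about the priorities.

\begin{theorem}\label{thm:trans}
Let $w^1(0),\ldots,w^m(0)$ be priority vectors with average $w$, and let $c=1/(2m)$. There are shared step sizes and output weights, depending only on $w$, $\epsilon$ and the rule, for which \eqref{eq:w}--\eqref{eq:x} achieves \eqref{eq:goal} on every graph within
\[
O\Big(\frac{mH_\epsilon(w)}{\epsilon^2}+m^3\log m\Big)
\quad\text{and}\quad
O\Big(\frac{B(w)}{\epsilon^2}+m^3\log m\Big)
\]
iterations, for the rules \eqref{eq:opt} and \eqref{eq:BH} respectively.
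\end{theorem}

\begin{proof}
The update \eqref{eq:w} applies the symmetric matrix $P$ with edge weights $1/(2m)$. Its eigenvalues $1=\lambda_1>\lambda_2\ge\cdots\ge\lambda_m$ are nonnegative, and all paths have resistance at most $2m^3$. Averaging (F2) over $j$ and using (F1) gives $\sum_{l\ge2}1/(1-\lambda_l)\le2m^3$. Hence
\[
\big|m[P^k]_{il}-1\big|\le m\lambda_2^k\le\nu_k:=me^{-k/(2m^3)}.
\]
Since $w^i_j(k)=\sum_l[P^k]_{il}w^l_j(0)$, we obtain $|w^i_j(k)-w_j|\le\nu_kw_j$.

Let $A=A_{\rho,G}$ and suppose that $\nu_k\le1/2$. For \eqref{eq:BH}, it follows that $\|A(k)-A\|_\infty\le2\nu_k$.

For \eqref{eq:opt}, monotonicity of the equation defining $\tau$ shows that the level computed from $w^i(k)$ lies between $(1-\nu_k)\tau$ and $(1+\nu_k)\tau$. Each raised priority therefore has relative error at most $\nu_k$, and each off-diagonal weight has relative error at most $4\nu_k$. These weights sum to at most $1/2$ in each row. Including the diagonal, we get $\|A(k)-A\|_\infty\le4\nu_k$.

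Take $\alpha$ and $K$ from Lemma \ref{lem:conv}, with the value of $\Gamma$ found in the proof of Theorem \ref{thm:main}. Put $k_0=\lceil2m^3\log(16mK^2)\rceil$. Use the step size $0$ before iteration $k_0$, so that all agents remain at $x_0$, and use $\alpha$ afterwards. For $k\ge k_0$ we have $4\nu_k\le1/(4K^2)$, and Lemma \ref{lem:conv} applies from $k_0$ on. Finally, $\log K\le3\log m+K/m^3$ gives $k_0=O(K+m^3\log m)$. \qed
\end{proof}

With these step sizes, the smallest \emph{initial} priority plays no role. Only the averaged priorities matter, and $B(w)\le m/w_1^2$ is polynomial in $m$ and $1/w_1$.

\begin{remark}
The distance estimate in \cite[Theorem 4.3]{BH} (arXiv version) is not a valid point of comparison for these bounds. With $\alpha_k=1/(5(k+1))$ and its other parameters fixed, its right-hand side is $O(1/k)$. Take $f_i(x)=x^2/2$ for all $i$, $X=[-1,1]$ and $x_0=1$. Then $x^i(k)=\prod_{t<k}(1-\alpha_t)$, so the squared distance to the solution has order $k^{-2/5}$. The estimate thus fails as stated. No result of \cite{BH} is used in our proofs.
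\end{remark}

\section{Illustrative scenarios}
\label{sec:ex}

This section evaluates Theorem \ref{thm:main} for three families of priorities. The values are calculated from the formulas, with no simulation.

\subsection{First scenario: equal priorities}

If $w_i=1/m$, then $H_\epsilon(w)\asymp m^2$ and $B(w)\asymp m^3$. Thus
\[
K_{\rm BH}\asymp K_{\rm ind}\asymp K^+_{\rm ind}\asymp m^3/\epsilon^2.
\]
No independent rule improves on \eqref{eq:BH} by more than a constant factor, even with individual step sizes.

\subsection{Second scenario: one objective of low priority}

Let $w_1=\eta\le1/m$ and let the other priorities be equal. Then
\[
K_{\rm BH}\asymp\frac1{\epsilon^2}\Big(m^3+\frac m\eta\Big),\qquad
K_{\rm ind}\asymp\frac1{\epsilon^2}\Big(m^3+\frac m{\eta+\epsilon}\Big).
\]
The rule \eqref{eq:BH} remains optimal when $\eta\ge\epsilon$. As $\eta\to0$, its complexity diverges while that of \eqref{eq:opt} stays bounded.

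\subsection{Third scenario: two dominant objectives}

Let $m-2$ priorities equal $\eta\le1/m$ and let the other two be equal. Then $B(w)\asymp m/\eta^2$ and $H_\epsilon(w)\asymp m/(\eta+\epsilon/m)$. At $\eta=\epsilon/m$,
\[
K_{\rm BH}\asymp\frac{m^3}{\epsilon^4},\qquad
K_{\rm ind}\asymp\frac{m^3}{\epsilon^3},\qquad
K^+_{\rm ind}\asymp\frac{m^3}{\epsilon^2}.
\]
A better rule saves one factor $1/\epsilon$, and no more. A second factor is saved by moving the priorities from the weights to the step sizes.

\section{Conclusions}
\label{sec:con}

This paper has determined the order of complexity of priority-driven averaging under Assumptions \ref{as:f} and \ref{as:w}. Choosing the weights independently costs a factor of order $m$ on the worst graph. Requiring shared step sizes, so that the weights must carry the priorities, costs a further factor of order $H_\epsilon(w)/m^2$. This second factor ranges from a constant to $1/\epsilon$.

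The lower bounds do not cover weights that follow a schedule or depend on the iterates, or methods with auxiliary variables such as gradient tracking. Lemma \ref{lem:bias} uses a long interval as its constraint set. The orders of $K_{\rm BH}$, $K^+_{\rm ind}$ and $K^+_{\rm graph}$ do not rely on that lemma, and they persist when $X$ has diameter at most one. Whether the same is true of $K_{\rm ind}$ and $K_{\rm graph}$ is left open.

\appendix
\section*{Appendix}

\noindent\textit{Proof of Lemma \ref{lem:bridge}.}
Stationarity is equivalent to the balance equations
\[
\sum_{i\ne j}\pi_ia_{ij}=\pi_j\sum_{i\ne j}a_{ji},\qquad j\in[m].
\]
Summing them over one side of a bridge gives (a). For (b), consider the equations with $j\in U$. By (a), the terms with $i\notin U$ cancel. What remains are the balance equations of an irreducible chain on $U$ with off-diagonal entries $a_{ij}$. Their solution is unique up to a scalar factor. \hfill$\square$

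\medskip
\noindent\textit{Proof of Lemma \ref{lem:bias}.}
Let $\pi$ be stationary with $\dtv(\pi,w)\ge2\epsilon$, and let $Z=\{i:\pi_i>w_i\}$. Fix $K$ and the shared step sizes. Take
\[
X=\Big[-1,\sum_{k<K}\alpha_k\Big],\qquad x_0=0,\qquad
f_i(x)=\big(\pi(Z)-\mathbf 1_{\{i\in Z\}}\big)x.
\]
Then $f(x)=\dtv(\pi,w)\,x$ and $x^*=-1$, so Assumption \ref{as:f} holds. Moreover, $\sum_i\pi_if_i=0$.

By induction, the points projected at iteration $k<K$ are at most $\alpha_0+\cdots+\alpha_k$. The projection can therefore only increase them. Averaging and the gradient steps preserve the $\pi$-average of the agents' values. It follows that $\sum_i\pi_ix^i(k)\ge0$ for $k\le K$. Some output is thus nonnegative, and its error is at least $2\epsilon$. \hfill$\square$

\medskip
\noindent\textit{Proof of Lemma \ref{lem:bar}.}
Let the path be $i_0,\ldots,i_l$, starting in the subgraph that contains $S$. Its edges are bridges. Set $\varphi=0$ on the first subgraph and $\varphi=1$ on the second. Along the path, let $\varphi$ increase by $1/(RC(i_{t-1},i_t))$ from $i_{t-1}$ to $i_t$. By stationarity,
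\[
\sum_i\pi_i\varphi_i([Au]_i-u_i)
=\sum_ju_j\sum_i\pi_ia_{ij}(\varphi_i-\varphi_j)
=\frac{u_{i_0}-u_{i_l}}R\le\frac1R
\]
for all $u\in[0,1]^m$. \hfill$\square$

\medskip
\noindent\textit{Proof of Lemma \ref{lem:H}.}
For $i\in[m]$, let $j(i)\in[q]$ be congruent to $i$ modulo $q$. Then $w_{j(i)}\le w_i$, and each element of $[q]$ has at most $24$ preimages. Put $e_i=(p_{j(i)}-w_{j(i)})_+/48$. We have $\sum_ie_i\le\epsilon$ and $w_i+e_i\ge p_{j(i)}/48$. Hence $H_\epsilon(w)\le24\cdot48\sum_{j\le q}1/p_j$. \hfill$\square$

\medskip
\noindent\textit{Proof of Lemma \ref{lem:conv}.}
We treat both cases together. The term $t=0$, $j=i$ in the definition of $\Gamma(A,p)$ gives $p_i/\pi_i\le\Gamma$. Also, $4/\epsilon\le\alpha K\le5/\epsilon$. Put
\[
y(k)=\sum_i\pi_ix^i(k),\qquad D_k=\sum_i\pi_i\|x^i(k)-x^*\|^2,
\]
and write $x^i(k+1)=\sum_ja_{ij}x^j(k)+\xi^i(k)$. For $k<K$, we claim that
\begin{equation}\label{eq:two}
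\|\xi^i(k)\|\le2\alpha\frac{p_i}{\pi_i},\qquad
\sum_i\pi_i\|v^i(k)-x^*\|^2\le D_k+\alpha^2.
\end{equation}
If $A(k)=A$, nonexpansiveness of $P_X$ and convexity give the bounds $\alpha p_i/\pi_i$ and $D_k$. In the perturbed case, $p=\pi$ and $\|x^j(k)-x_0\|\le\alpha K$. The perturbation then adds at most $\alpha K/(4K^2)\le\alpha$ to the first bound. It adds at most $(1+\alpha K)^2/(4K^2)\le\alpha^2$ to the second. This proves \eqref{eq:two}.

Since all agents start at $x_0$,
\[
x^i(k)-y(k)=\sum_{t<k}\sum_j\big([A^t]_{ij}-\pi_j\big)\xi^j(k-1-t).
\]
Thus every $x^i(k)$, and hence every $v^i(k)$, is within $2\alpha\Gamma$ of $y(k)$. Convexity and the gradient bound give
\[
\big\langle\nabla f_i(x^i(k)),v^i(k)-x^*\big\rangle\ge f_i(y(k))-f_i(x^*)-6\alpha\Gamma.
\]
Now use nonexpansiveness in \eqref{eq:x}, expand the square, and sum with the weights $\pi_i$. Since $\sum_ip_i^2/\pi_i\le\Gamma$ and $\Gamma\ge1$, we get
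\[
D_{k+1}\le D_k+14\alpha^2\Gamma-2\alpha\sum_ip_i\big(f_i(y(k))-f_i(x^*)\big).
\]
Replacing $p$ by $w$ changes the last sum by at most $\frac\epsilon{16}\|y(k)-x^*\|\le\frac\epsilon{32}(1+D_k)$. Therefore the quantity
\[
E_k=1+D_k+2\alpha\sum_{t<k}\big(f(y(t))-f(x^*)\big)
\]
satisfies $E_0\le2$ and $E_{k+1}\le(1+\alpha\epsilon/16)E_k+\alpha\epsilon/4$. It follows that $E_K\le e^{5/16}(2+5/4)<5$. The average of $f(y(t))-f(x^*)$ over $t<K$ is then at most $2/(\alpha K)\le\epsilon/2$. By convexity,
\[
f(\hat x^i)-f(x^*)\le\epsilon/2+2\alpha\Gamma\le\epsilon
\]
for every $i$. \hfill$\square$

\medskip
\noindent\textit{Proof of Lemma \ref{lem:Gamma}.}
Let $\psi_1=\mathbf 1,\psi_2,\ldots,\psi_m$ be eigenvectors of $A$, orthonormal with respect to $\pi$, with eigenvalues $\lambda_l\ge0$. Then
\[
\frac{[A^t]_{ij}}{\pi_j}-1=\sum_{l\ge2}\lambda_l^t\psi_l(i)\psi_l(j).
\]
Hence $\chi_t(i)=[A^t]_{ii}/\pi_i-1$ is nonnegative and nonincreasing in $t$, and
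\[
\Big|\frac{[A^t]_{ij}}{\pi_j}-1\Big|\le\frac{\chi_t(i)+\chi_t(j)}2.
\]
In case (a), facts (F1) and (F2) give $\sum_t\chi_t(i)\le R$ for all $i$, and the claim follows.

In case (b), let $t=\lceil8h\rceil\le9h$. The Cauchy--Schwarz inequality, reversibility and (F2) give
\[
4\,\dtv([A^t]_{o\cdot},\pi)^2\le\chi_{2t}(o)\le\frac h{2t+1}\le\frac1{16}.
\]
By Markov's inequality, the chain reaches $o$ within $t$ steps with probability at least $7/8$, from any start. The strong Markov property and (F4) then give $\dtv([A^{2t}]_{i\cdot},\pi)\le1/4$ for all $i$. Using (F4) again,
\[
\Gamma(A,\pi)\le1+2\cdot2t\sum_{l\ge0}2^{-l}=1+8t\le73h,
\]
as required. \hfill$\square$

\end{document}
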